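# OPSRL-SSP with Expiring Samples: A Sharp Resampling Threshold for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a learner keep a posterior sample before drawing another? We answer this question for OPSRL-SSP, the optimistic posterior-sampling algorithm of Xu, Wei and Chen for the stochastic shortest path (SSP) problem. Let $B_\star$ bound the optimal expected cost. With unit costs, suppose that the sample is replaced with probability $\rho$ after each step. We show that the worst-case regret over $K$ episodes has exponent

$$\max\Big\{\frac12,\ \frac{\alpha}{1+\alpha}\Big\},\qquad \alpha=\frac{\log(1-\rho)}{\log(1-1/B_\star)}.$$

Square-root regret therefore holds exactly when $\rho\le 1/B_\star$. Strictly below this threshold the leading term is the minimax rate $\tilde{\mathcal O}(B_\star\sqrt{SAK})$, where $S$ and $A$ count states and actions. The existing analysis gives a linear bound for every fixed $\rho>0$. Above the threshold the rate deteriorates even though every sample is optimistic. Our upper bound is horizon-free and covers arbitrary positive costs and arbitrary lifetime distributions. The exponent is governed by the tail of the lifetime distribution and not by its mean.

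## 1 Introduction

In a stochastic shortest path problem, an agent pays a cost at every step until it reaches a goal. Episodes have no fixed length, and under a poor policy they may never end. A learner must therefore be able to change its policy in the middle of an episode.

This is awkward for posterior sampling, which explores by drawing a model and then committing to it [14, 11]. Posterior-sampling algorithms for SSP resolve the tension by redrawing rarely. Both PSRL-SSP [7] and OPSRL-SSP [18] make $\tilde{\mathcal O}(\sqrt{SAK}+SA)$ draws in $K$ episodes. The analysis of OPSRL-SSP charges $3B_\star$ for each one, so it becomes vacuous once a constant fraction of the episodes contain a redraw.

Yet Xu, Wei and Chen [18] prove more than their schedule uses. Their sampled value function is optimistic at every time step at which one might draw it. Optimism thus places no limit on resampling, which raises the following question:

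> **If every sample is optimistic, how long must a sample be kept?**

We give each sample an independent random lifetime, measured in incurred cost, and replace the sample when it expires. Roughly, a sample must survive a cost of $x$ with probability at least a constant times $e^{-x/B_\star}$. The constant in this exponent is exact. Our contributions are as follows.

- **An upper bound for every lifetime distribution** (Theorem 1). The guarantee of [18] is compatible with a linear number of mid-episode redraws. Lifetimes with tail $e^{-\alpha x/B_\star}$ give regret exponent at most $\max\{1/2,\alpha/(1+\alpha)\}$.
- **A matching lower bound for every $\alpha>1$** (Theorem 2). It holds for the parameters prescribed in [18], on unit-cost instances with two actions and $\mathcal O(\log K)$ states.
- **The extreme case** (Theorem 3). Redrawing at every step gives regret $K^{1-o(1)}$.

**Table 1.** Regret of OPSRL-SSP under different schedules, with unit costs. Only leading terms are shown, and constants may depend on $\alpha$. The last two rows show only the dependence on $K$.

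| Schedule | Regret | Source |
|---|---|---|
| Dual stopping rule | $\tilde{\mathcal O}(B_\star\sqrt{SAK})$ | [18] |
| Fixed $\rho>0$ | no sublinear bound | analysis of [18] |
| $\rho<1/B_\star$ | $\tilde{\mathcal O}(B_\star\sqrt{SAK})$ | **Corollary 1** |
| $\rho=1/B_\star$ | $\tilde{\mathcal O}(B_\star S\sqrt{AK})$ | **Corollary 1** |
| $1/B_\star<\rho<1$ | $\tilde\Theta(K^{\alpha/(1+\alpha)})$ | **Corollary 1, Theorem 2** |
| $\rho=1$ | at least $K^{1-o(1)}$ | **Theorem 3** |

**Related Work.** The minimax rate for SSP is $\tilde\Theta(B_\star\sqrt{SAK})$ [4, 15]. Algorithms with monotone value estimates can update often at little cost [3], but fresh posterior samples are not monotone. Finite-horizon analyses of posterior sampling keep each sample for a whole episode. This includes the optimistic algorithm of Tiapkin et al. [16], on which OPSRL-SSP builds, and the Bayesian minimax bound of Goo and Hong [6].

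It is known that ordinary posterior sampling should not redraw at every step [12, Section 7.5]. The example there uses a correlated prior and does not say how much commitment suffices. The closest positive result is Continuing PSRL [17], which has a Bayesian regret bound in the average-reward setting. It redraws with probability $1-\gamma$ and plans with discount $\gamma$, so its planner accounts for the redraws. Our planner ignores them, and our bounds are frequentist. Heavy-tailed exploration durations were advocated for $\epsilon$-greedy in [5]. We know of no earlier sharp threshold for the resampling rate.

Our proofs borrow the coordinatewise treatment of the value error from [1] and the squared-value variance bounds from [15, 3]. The linearized use of Bernstein's inequality follows [9]. Exponential tails for the cost of a proper policy appear in [4]. We need a version with the exact rate for a sampled policy, which may be improper.

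## 2 Preliminaries

### 2.1 Stochastic Shortest Path

An SSP has a set $\mathcal S$ of $S$ states, $A$ actions, an initial state $s_{init}$ and a goal $g\notin\mathcal S$. Write $\mathcal S^+=\mathcal S\cup\{g\}$. A state-action pair is called a *row*. Each row has a known cost $c(s,a)$ and an unknown next-state distribution $p(\cdot|s,a)$ on $\mathcal S^+$. The optimal value function satisfies $V^\star(g)=0$ and

$$V^\star(s)=\min_a\{c(s,a)+pV^\star(s,a)\}.$$

### 2.2 Assumptions and Regret Definition

**Assumption 1.** Some policy reaches $g$ almost surely from every state. Costs lie in $[c_{\min},1]$ with $c_{\min}>0$. The learner knows a number $B_\star\ge2$ with $V^\star\le B_\star$.

The regret $R_K$ is the total cost of $K$ episodes minus $KV^\star(s_{init})$.

### 2.3 Empirical Counts and Posterior Model

We keep the sampling and planning steps of [18] unchanged. They add a pseudo-state $s_0$ of value $-2B_\star$. For a row with $n$ visits at time $t$, they set

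$$\kappa(n)=2\log\frac{12SA}{\delta}+6\log\big(e\pi(2n+1)\big),\qquad J_t=\Big\lceil c_J\log\frac{4SA\pi^2t^2}{\delta}\Big\rceil,$$

$$n_0(n)=\Big\lceil\kappa(n)\Big[c_0+\log_{17/16}\Big(\frac{n}{\kappa(n)}+1\Big)\Big]\Big\rceil,$$

where $c_0\ge1$ and $c_J$ are the absolute constants of [18].

A *draw* consists of $J_t$ independent Dirichlet *candidates* $\tilde p^j$ for every row. The parameter of $x\in\mathcal S^+$ is the number of observed transitions to $x$ divided by $\kappa(n)$. The parameter of $s_0$ is $n_0(n)/\kappa(n)$. Coordinates with parameter zero get no mass. The planner computes the unique solution of

$$\tilde V(s)=\min_a\Big\{c(s,a)+\min_j\tilde p^j\tilde V(s,a)\Big\},\qquad \tilde V(g)=0,\quad \tilde V(s_0)=-2B_\star,$$

and a greedy policy $\pi$. A draw is *optimistic* if every row has a candidate $\tilde p$ with

$$\sum_{x\in\mathcal S^+}\tilde p(x)V^\star(x)-2B_\star\,\tilde p(s_0)\le pV^\star. \tag{1}$$

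**Fact 1** ([18, Proposition B.3 and Lemmas B.1, B.4, B.5], based on [16]). *With probability at least $1-\delta$, all draws are optimistic. Every optimistic draw satisfies $-2B_\star\le\tilde V\le V^\star$.*

The proof is a union bound over all time steps, so it applies to any schedule. We use no other result from [18].

## 3 OPSRL-SSP with Expiring Samples

### 3.1 Algorithm Design

Let $F$ be a distribution on $(0,\infty]$.

> **Algorithm 1: OPSRL-SSP($F$).** Repeat the following *epoch* until $K$ episodes are complete.
>
> 1. Make a draw from the current counts and compute $\tilde V$ and $\pi$.
> 2. Sample an independent lifetime $\xi\sim F$ and set the *age* to $z=0$.
> 3. Follow $\pi$. After a step of cost $c$, add $-\log(1-c/B_\star)$ to $z$.
> 4. End the epoch when the goal is reached, when some row's count exceeds twice its value at the start of the epoch, or when $z\ge\xi$.

**Age.** To first order, the age is the cost paid since the draw, in units of $B_\star$. The logarithm makes the threshold exact in discrete time.

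**Examples.** If $\xi=\infty$, Algorithm 1 is OPSRL-SSP with a fresh draw in every episode. With unit costs, every distribution of holding times in steps arises from some $F$. Redrawing with probability $\rho$ per step corresponds to an exponential lifetime with rate $\alpha=\log(1-\rho)/\log(1-1/B_\star)$.

### 3.2 Regret Analysis

Let $\bar F(z)=\mathbb P(\xi>z)$ and $\mu=\mathbb E\min\{\xi,1\}$. For $\eta\in(0,1)$, define

$$Z=7+\log\frac1\eta,\qquad \Lambda(\eta)=\frac1\eta\,\sup_{0\le z\le Z}\frac{e^{-z}}{\bar F(z)}+\frac{S}{\bar F(Z)}.$$

The parameter $\eta$ appears only in the analysis.

**Theorem 1 (Regret Bound for Arbitrary Lifetimes).** *There is an absolute constant $c_1>0$ with the following property. Under Assumption 1, fix any $F$ and any $\eta$ with $\eta Z\le c_1\mu$ and $\bar F(Z)>0$. With probability at least $1-2\delta$,*

$$R_K\le\tilde{\mathcal O}\Big(\frac{B_\star\,\eta K}{\mu}+B_\star SA\,\Lambda(\eta)\Big).$$

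*The hidden factor is polylogarithmic in $S,A,K,B_\star/c_{\min},1/\delta$ and $\Lambda(\eta)$.*

**Corollary 1 (Exponential Tails).** *Suppose that $\bar F(z)\ge\theta e^{-\alpha z}$ for all $z\ge0$, where $\theta>0$ and $\alpha\ge0$. With probability at least $1-2\delta$,*

$$R_K\le\tilde{\mathcal O}\Big(B_\star\sqrt{SAK}+B_\star(S^2A)^{\frac1{1+\alpha}}K^{\frac{\alpha}{1+\alpha}}+B_\star S^2A\Big),$$

*with constants depending only on $\alpha$ and $\theta$.*

**Remark 1 (Minimax Optimality).** For $\alpha<1$ the leading term is the minimax rate. For $\bar F(z)=(1+z)^{-2}$, Theorem 1 gives the whole bound $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$ of [18], although the mean lifetime is only one.

**Theorem 2 (Matching Lower Bound).** *Fix $B_\star\ge2$, $\alpha>1$ and $\theta\in(0,1]$, and suppose that*

$$\theta e^{-\alpha z}\le\bar F(z)\le\theta^{-1}e^{-\alpha z}\qquad\text{for all }z\ge0.$$

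*There is $C=C(B_\star,\alpha,\theta)$ such that the following holds for all large $K$. Some unit-cost SSP with two actions, at most $C\log K$ states and $V^\star\equiv B_\star$ on $\mathcal S$ satisfies, for every $\delta\in[1/K,1/4]$,*

$$\mathbb P\Big(R_K\ge K^{\frac{\alpha}{1+\alpha}}(\log K)^{-C}\Big)\ge\frac12.$$

**Theorem 3 (Redrawing at Every Step).** *If every epoch lasts one step, the conclusion of Theorem 2 holds with the bound $R_K\ge K^{1-C/\log\log K}$, where $C=C(B_\star)$.*

**Remark 2 (The Threshold).** The hard instances have logarithmically many states. Hence no bound polynomial in $S$ and $A$ can have a smaller exponent of $K$ than Corollary 1. Among lifetimes with exponential tails, square-root regret holds if and only if $\alpha\le1$.

**Remark 3 (Tail Versus Mean).** Suppose that 99% of the samples are discarded after one step and the rest get exponential lifetimes with rate $1/2$. The leading term is then minimax-optimal. If instead $\xi$ is 100 plus an exponential variable with rate 2, the exponent is $2/3$.

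### 3.3 Proof Sketch

**Step 1: What a Redraw Costs.** Let $D=V^\star-\tilde V\ge0$. Up to the usual estimation terms, the regret is controlled by the sum of the values of $D$ at the states where epochs end. Bounding each by $3B_\star$ recovers the charge in [18].

**Step 2: Where Optimism Comes From.** Imagine following the sampled policy without a clock. Then $D$ is accounted for by the estimation errors along this virtual run. Unless those errors are already significant, the run reaches age $z$ with probability $\mathcal O(e^{-z})$. Ages beyond $\log(1/\eta)$ can therefore be ignored at a cost of order $\eta B_\star$.

**Step 3: Comparing the Two Tails.** A virtual step at age $z$ is really taken with probability $\bar F(z)$, and it then yields data. The ratio $e^{-z}/\bar F(z)$ compares the weight of that step in the plan with the chance of checking it. This ratio is bounded exactly when $\alpha\le1$.

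**The Lower Bound.** We place a state at age $z$, behind a chain of slightly suboptimal actions. Occasionally a draw sends half of the mass of one of its rows to the pseudo-state. The learner then pays an entrance fee of order $e^{-z}$ and starts down the chain, but a typical redraw makes it stop. It arrives with probability about $e^{-(1+\alpha)z}$. When this is $1/K$, the illusion is almost never corrected, and the fees total about $Ke^{-z}=K^{\alpha/(1+\alpha)}$.

## 4 Conclusion

Optimism at every step does not remove the need for commitment. For OPSRL-SSP the required commitment is a tail condition with scale exactly $B_\star$, and each faster exponential tail has its own regret exponent.

Three limitations remain. For $\alpha\ge1$ we determine the exponent of $K$ but not the dependence on $S$ and $A$. The lower bounds cover exponential tails and one-step lifetimes, but not every lighter tail. Their constants are large, and we make no claim about benchmark-sized problems.

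# Appendix

## A Notation and Preliminaries

For a row with distribution $p$, we write $pf$ and $\operatorname{Var}_p(f)$ for the mean and variance of $f$. We write $x^+=\max\{x,0\}$. The constant $C$ may change from line to line, and $x\lesssim y$ means $x\le Cy$. Constants are absolute in Appendix B, except in the proof of Corollary 1. In Appendix C they may depend on $B_\star$, $\alpha$ and $\theta$.

## B Detailed Proofs for the Upper Bound

Divide all costs and values by $B_\star$ and write $V=V^\star$. Then $0<c\le1/2$, $0\le V\le1$ and $\tilde V(s_0)=-2$. Each age increment $-\log(1-c)$ lies in $[c,2c]$ and is at most $\log2$. Fix a deterministic integer $\bar T$, to be chosen in Section B.3.

### B.1 Concentration Events

**Lemma B.1.** *There is $\iota\ge1$, polylogarithmic in $S,A,\bar T,1/\delta$, such that the following holds with probability at least $1-\delta/5$. Every candidate $\tilde p$ drawn by time $\bar T$, for a row with count $n$, satisfies*

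$$\tilde p(s_0)\le\frac{\iota}{n+1},\qquad |\tilde pf-pf|\le\sqrt{\frac{\iota\operatorname{Var}_p(f)}{n+1}}+\frac{\iota}{n+1}. \tag{2}$$

*Here $f$ is $V$ or the indicator of a state in $\mathcal S^+$, and $f(s_0)=0$.*

*Proof.* Generate in advance the i.i.d. successors $X_1,X_2,\ldots$ of each row. For each row, count $n$, time $t$ and index $j$, also generate independent weights

$$w_1,\ldots,w_n\sim\kappa\cdot\mathrm{Gamma}(1/\kappa),\qquad w_0\sim\kappa\cdot\mathrm{Gamma}(n_0/\kappa).$$

Normalizing the measure with mass $w_i$ at $X_i$ and mass $w_0$ at $s_0$ gives a candidate with the required law. Thus

$$\tilde pf-pf=\frac{\sum_{i=1}^n w_i\,(f(X_i)-pf)-w_0\,pf}{w_0+\sum_{i=1}^nw_i}.$$

Since $\kappa\ge1$, we have $\mathbb Ew_1^k=\prod_{i<k}(1+i\kappa)\le k!\,\kappa^{k-1}$. The summands in the numerator are i.i.d. and centered. For $k\ge2$, their $k$-th absolute moment is at most $k!\,\kappa^{k-1}\operatorname{Var}_p(f)$.

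By Lemma D.3, with probability at least $1-4e^{-y}$,

$$\Big|\sum_{i=1}^nw_i(f(X_i)-pf)\Big|\le2\sqrt{n\kappa y\operatorname{Var}_p(f)}+\kappa y,$$

$$\sum_{i=1}^nw_i\ge n-\sqrt{2n\kappa y},\qquad w_0\le2(n_0+\kappa y).$$

Take $\iota=C(\kappa(\bar T)y+\max_{n\le\bar T}n_0(n))$. These inequalities give (2) when $n\ge8\kappa y$, and (2) is trivial for smaller $n$. A union bound over rows, $n$, $t$, $j$ and $f$ needs only a logarithmic $y$. ∎

Call a draw *good* if it is optimistic and all its candidates satisfy (2). For a good draw, $D=V-\tilde V$ takes values in $[0,3]$ on $\mathcal S^+$, and $D(g)=0$. At a state $s$, let $c$, $p$ and $n$ refer to the row $(s,\pi(s))$, where $n$ is its count at the time of the draw. Define the Bellman error

$$\mathrm{err}=c+p\tilde V-\tilde V(s).$$

**Lemma B.2 (One-Step Bounds).** *For a good draw and all $u,v\in(0,1]$,*

$$\mathrm{err}^+\le u\operatorname{Var}_p(V)+v\operatorname{Var}_p(D)+\frac{C\iota}{n+1}\Big(\frac1u+\frac Sv\Big). \tag{3}$$

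*Moreover, $pD-D(s)\ge-\mathrm{err}^+$, and*

$$\operatorname{Var}_p(V)\le p(V^2)-V(s)^2+2c,\qquad \operatorname{Var}_p(D)\le p(D^2)-D(s)^2+6\,\mathrm{err}^+. \tag{4}$$

*Proof.* Let $\tilde p$ be the minimizing candidate, and extend $V$ and $D$ by zero at $s_0$. Then

$$\mathrm{err}=(p-\tilde p)V+(\tilde p-p)D+2\tilde p(s_0).$$

By (2) and Cauchy–Schwarz,

$$(\tilde p-p)D\le\sum_{x\in\mathcal S^+}|\tilde p(x)-p(x)|\,|D(x)-pD|\le\sqrt{\frac{\iota(S+1)\operatorname{Var}_p(D)}{n+1}}+\frac{3\iota(S+1)}{n+1}.$$

This bound is coordinatewise, so it is valid although $D$ depends on the draw. Applying (2) to the other two terms and then AM–GM gives (3).

The Bellman equation gives $pV-V(s)\ge-c$, and hence $pD-D(s)\ge-\mathrm{err}$. Finally, (4) follows from $(pf)^2-f(s)^2\ge2f(s)(pf-f(s))$. ∎

### B.2 The Cost of Ending an Epoch

Fix an epoch with a good draw. Throughout this subsection we condition on the past and on the draw, but not on the lifetime $\xi$.

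Let $x_0,x_1,\ldots,x_\zeta$ be the *virtual run*. It follows $\pi$ from the current state until the goal is reached or the doubling rule fires, and it ignores $\xi$. Its length is bounded. The real epoch is a prefix $x_0,\ldots,x_\tau$ of this run, and step $t<\zeta$ is real exactly when its age $z_t$ is less than $\xi$.

Write $c_t$, $n_t$, $\mathrm{err}_t$ and $\operatorname{Var}_t$ for the quantities at $x_t$. Counts are always taken at the time of the draw. Let $\sigma$ be the smaller of $\zeta$ and the first $t$ with $z_t>Z$, and put

$$\mathsf E=\mathbb E\sum_{t<\sigma}\mathrm{err}_t^+,\qquad \mathsf N=\mathbb E\sum_{t<\sigma}\frac1{n_t+1}.$$

The doubling rule fires only after a row with count $n$ has been played $n+1$ times. It therefore fires by time $\sigma$ with probability at most $\mathsf N$.

**Lemma B.3 (Tail of the Virtual Run).** *For $0\le z\le Z$,*

$$\mathbb P(z_\sigma>z)\le e^{7-z}+\mathsf E+2\mathsf N.$$

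*Proof.* We may assume $z\ge7$. Let $\sigma'\le\sigma$ be the smaller of $\zeta$ and the first $t$ with $z_t>z$. Define

$$\omega_t=\min\{e^{z_t+7-z},1\},\qquad r_t=\omega_{t+1}c_t-(\omega_{t+1}-\omega_t).$$

The weight $\omega_{t+1}$ is known at time $t$. Since $e^{z_t}=(1-c_t)e^{z_{t+1}}$, we have $r_t\ge0$. Also $r_t=c_t$ whenever $z_t\ge z-7$.

Optimism gives $\tilde V\le1$, so

$$\begin{aligned}\mathbb E_t[\omega_{t+1}\tilde V(x_{t+1})]-\omega_t\tilde V(x_t)&=\omega_{t+1}(\mathrm{err}_t-c_t)+(\omega_{t+1}-\omega_t)\tilde V(x_t)\\&\le\mathrm{err}_t^+-r_t.\end{aligned}$$

Consequently $Y=\omega_{\sigma'}\tilde V(x_{\sigma'})+\sum_{t<\sigma'}r_t$ satisfies $\mathbb EY\le e^{7-z}+\mathsf E$.

If $z_\sigma>z$, the steps $t<\sigma'$ with $z_t\ge z-7$ add more than $7-\log2>6$ to the age. Their cost exceeds 3, so $Y\ge-2+3=1$. Otherwise $\sigma'=\sigma=\zeta$. In that case $Y\ge0$ if the goal was reached, and $Y\ge-2$ if the doubling rule fired. Thus $\mathbb EY\ge\mathbb P(z_\sigma>z)-2\mathsf N$. ∎

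**Lemma B.4 (Optimism Left at the End of an Epoch).** *Let $I=\sum_{t<\tau}1/(n_t+1)$. Then*

$$\mathbb ED(x_\tau)\lesssim\eta Z+\iota\,\Lambda(\eta)\,\mathbb EI.$$

*Proof.* **Step 1: Reduction to the Bellman errors.** If $x_\sigma\ne g$, then $z_\sigma>Z$ or the doubling rule has fired. Since $e^{7-Z}=\eta$, Lemma B.3 gives

$$\mathbb P(x_\sigma\ne g)\le\eta+\mathsf E+3\mathsf N. \tag{5}$$

By Lemma B.2, $D(x_t)+\sum_{i<t}\mathrm{err}_i^+$ is a submartingale. Given $\xi$, the time $\tau$ is a stopping time. Hence $\mathbb ED(x_{\tau\wedge\sigma})\le\mathbb ED(x_\sigma)+\mathsf E$. Also $\tau>\sigma$ implies $x_\sigma\ne g$. Therefore

$$\mathbb ED(x_\tau)\le6\,\mathbb P(x_\sigma\ne g)+\mathsf E\lesssim\eta+\mathsf E+\mathsf N. \tag{6}$$

**Step 2: Variance bounds.** Summing (4) and using (5) gives

$$\mathbb E\sum_{t<\sigma}\operatorname{Var}_t(D)\le\mathbb ED(x_\sigma)^2+6\mathsf E\lesssim\eta+\mathsf E+\mathsf N. \tag{7}$$

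For an integer $0\le k\le Z$, consider the steps $t<\sigma$ with $k\le z_t<k+1$. They form an interval between two stopping times. Their total cost is at most $3/2$, and there are none unless $z_\sigma>k$. By (4), the expected sum of $\operatorname{Var}_t(V)$ over these steps is at most $4\,\mathbb P(z_\sigma>k)$.

Now set $\omega_t=\min\{\eta e^{z_t},1\}$. Lemma B.3 and $\eta e^Z=e^7$ yield

$$\mathbb E\sum_{t<\sigma}\omega_t\operatorname{Var}_t(V)\le4\sum_{k\le Z}\eta e^{k+1}\big(e^{7-k}+\mathsf E+2\mathsf N\big)\lesssim\eta Z+\mathsf E+\mathsf N. \tag{8}$$

**Step 3: Self-bounding.** Define

$$\mathsf N'=\mathbb E\sum_{t<\sigma}\frac{1/\omega_t+S}{n_t+1}\ \ge\ \mathsf N.$$

Apply (3) with $u=v\omega_t$. By (7) and (8),

$$\mathsf E\le Cv(\eta Z+\mathsf E+\mathsf N)+C\iota\,\mathsf N'/v.$$

Taking $v$ to be a small absolute constant gives $\mathsf E\lesssim\eta Z+\iota\mathsf N'$.

**Step 4: From virtual to real steps.** Given the virtual run, step $t<\sigma$ is real with probability $\bar F(z_t)$. Since $z_t\le Z$ and $1/\omega_t\le e^{-z_t}/\eta+1$,

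$$\frac{1/\omega_t+S}{\bar F(z_t)}\le2\Lambda(\eta).$$

Hence $\mathsf N'\le2\Lambda(\eta)\,\mathbb EI$. Substituting into (6) completes the proof. ∎

### B.3 Derivation of the Regret Bound

Consider the epochs that belong to the first $K$ episodes, start by time $\bar T$, and precede the first draw that is not good. Let $L$ be their number and $W$ their total cost. Let $\Delta$ be the sum, over these epochs $\ell$, of $D_\ell$ at the last state of the epoch.

An epoch starting at time $t$ lasts at most $t$ steps, so these epochs contain at most $2\bar T$ steps. A row with count $n$ is played $\nu\le n+1$ times in an epoch, and

$$\frac{\nu}{n+1}\le\log_2\frac{n+\nu+1}{n+1}.$$

Therefore

$$I_\ell\le SA,\qquad \sum_\ell I_\ell\le SA\log_2(2\bar T+1). \tag{9}$$

Until $\bar T$ is chosen, $\tilde{\mathcal O}$ also hides powers of $\log\bar T$.

**Lemma B.5 (Regret Decomposition).** *If $\eta\le1/2$, then with probability at least $1-\delta/5$,*

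$$(1-4\eta)W\le KV(s_{init})+4\Delta+\tilde{\mathcal O}\big(SA(1/\eta+S)\big).$$

*Proof.* In each epoch use the potential

$$\Phi=\tilde V-D^2-2\eta V^2=(V-2\eta V^2)-(D+D^2).$$

Apply (4), and then (3) with $u=\eta/7$ and $v=1/14$:

$$\begin{aligned}p\Phi-\Phi(s)&\le-(1-4\eta)c+7\,\mathrm{err}^+-\operatorname{Var}_p(D)-2\eta\operatorname{Var}_p(V)\\&\le-(1-4\eta)c-\eta\operatorname{Var}_p(V)-\tfrac12\operatorname{Var}_p(D)+\frac{C\iota(1/\eta+S)}{n+1}.\end{aligned}$$

The martingale differences $\Phi(s_{t+1})-p\Phi$ are bounded by 13. The two parts of $\Phi$ are 1-Lipschitz in $V$ and 7-Lipschitz in $D$. Their conditional variances are therefore at most $2\operatorname{Var}_p(V)+98\operatorname{Var}_p(D)$. By Lemma D.1 with parameter $\eta/100$, their sum is at most

$$\sum_t\Big(\eta\operatorname{Var}_t(V)+\tfrac12\operatorname{Var}_t(D)\Big)+\frac{100}{\eta}\log\frac5\delta.$$

When we sum over all steps, the variances cancel and (9) bounds the count terms. What remains is the sum over epochs of $\Phi(\text{first state})-\Phi(\text{last state})$.

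The part $V-2\eta V^2\in[0,V]$ is common to all epochs. It telescopes to at most $KV(s_{init})$. The other part contributes at most $4\Delta$, because $0\le D+D^2\le4D$. ∎

**Proof of Theorem 1.** We apply Lemma D.2 three times, each with failure probability $\delta/5$. The first two applications are to the terms of $\Delta$ and to the $I_\ell$. With Lemma B.4 and (9), they give

$$\Delta\lesssim\eta ZL+\tilde{\mathcal O}(SA\,\Lambda(\eta)).$$

The third application is to $\min\{\xi_\ell,1\}$, which has conditional mean $\mu$. If epoch $\ell$ ends by expiry, then $\xi_\ell$ is at most twice its cost. At most $K+\sum_\ell I_\ell$ epochs end in another way. Hence

$$\mu L\lesssim W+K+\tilde{\mathcal O}(SA).$$

Since $1/\eta+S\le\Lambda(\eta)$, Lemma B.5 now yields

$$W-KV(s_{init})\le\frac{C\eta Z}{\mu}(W+K)+\tilde{\mathcal O}(SA\,\Lambda(\eta)).$$

For a small enough $c_1$, this first gives $W\le3K+\tilde{\mathcal O}(SA\,\Lambda(\eta))$. Substituting back gives

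$$W-KV(s_{init})\lesssim\frac{\eta ZK}{\mu}+\tilde{\mathcal O}(SA\,\Lambda(\eta)).$$

By Fact 1 and Lemma B.1, with probability at least $1-2\delta$ these inequalities hold and all draws up to time $\bar T$ are good.

Choose $\bar T$ so that $\bar Tc_{\min}/B_\star$ exceeds the bound on $W$. That bound is polylogarithmic in $\bar T$, so a $\bar T$ polynomial in $S,A,K,B_\star/c_{\min},1/\delta,\Lambda(\eta)$ suffices. The epochs under consideration then contain fewer than $\bar T$ steps, so they complete all $K$ episodes. Multiplying by $B_\star$ proves the theorem. ∎

**Proof of Corollary 1.** We have $\mu\ge\theta e^{-\alpha}$ and $\Lambda(\eta)\le C_{\alpha,\theta}(1/\eta+S\eta^{-\alpha})$. The condition of Theorem 1 holds for all $\eta$ up to some $\eta_0(\alpha,\theta)>0$. Take

$$\eta=\min\Big\{\eta_0,\ \max\big\{(SA/K)^{1/2},\,(S^2A/K)^{1/(1+\alpha)}\big\}\Big\}.$$

Then $B_\star\eta K$ is bounded by the first two terms of the claim. So is $B_\star SA\,\Lambda(\eta)$, up to a constant, unless $\eta=\eta_0$. In that case it is $\mathcal O(B_\star S^2A)$. ∎

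## C Detailed Proofs for the Lower Bounds

Write $B=B_\star$, $\gamma=1-1/B$ and $h=\log K$, and take $K$ large. Costs equal one and are not rescaled.

### C.1 The Hard Instance

The instance has an integer parameter $H$ and a constant parameter $\beta>0$. Put

$$\varepsilon=\frac{1-\gamma^\beta}{8B},\qquad d_k=\varepsilon\gamma^{(1+\beta)(H-k)},\qquad \varepsilon_0=\varepsilon\gamma^{H-1},\qquad \varepsilon_k=d_{k+1}\quad(1\le k<H).$$

Then $d_k\le d_{k+1}\le\varepsilon_k$ for all $k<H$. Since $\gamma\ge1/2$,

$$\sum_{k<H}\varepsilon_k\gamma^{k-H}\le\frac{4\varepsilon}{1-\gamma^\beta}=\frac1{2B}. \tag{10}$$

The states are $x_0=s_{init},x_1,\ldots,x_H$, and the rows of $x_k$ have *depth* $k$. Each row leads either to one designated successor or to the goal.

- The action **stay** at $x_k$ returns to $x_k$ with probability $\gamma$.
- The action **advance** at $x_k$, for $k<H$, moves to $x_{k+1}$ with probability $\gamma+\varepsilon_k$.
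- At $x_H$, both actions are copies of stay.

Thus $V^\star\equiv B$, and advancing at $x_k$ has suboptimality gap $B\varepsilon_k$. By (10), every step ends the episode with probability at least $1/(2B)$, and

$$\gamma^{k-i}\le\prod_{j=i}^{k-1}(\gamma+\varepsilon_j)\le2\gamma^{k-i}. \tag{11}$$

In both applications $h/\log h\lesssim H\lesssim h$. Let $\kappa_0=\log(12SA/\delta)$. Then $\log h\lesssim\kappa_0\lesssim h$. Up to time $K$ we have $2\kappa_0\le\kappa(n)\lesssim h$ and $J_t\lesssim h$.

### C.2 Why the Learner Advances

Say that the data are *regular* if, for every row with count $n\ge1$, the empirical frequency of its successor is within $\sqrt{\kappa(n)/n}$ of the true probability. By Hoeffding's inequality, the data are regular at all times except with probability $SA\sum_n2e^{-2\kappa(n)}\le\delta/12$.

An epoch is *live* if it starts by time $K$, the data at its start are regular, and all earlier epochs were live and had optimistic draws. Liveness is determined before the draw. A live epoch with an optimistic draw is *valid*. All live epochs belong to the first $K$ episodes.

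The *deviation* of a row in a draw is the largest value, over its candidates, of $\tilde p(s_0)$ and of the absolute error in the successor probability.

**Lemma C.1.** *In a live epoch, consider a row with $b=n/\kappa(n)\ge1$. For $y\ge C/\sqrt b$, its deviation exceeds $y$ with conditional probability at most $4J_te^{-by^2/2}$.*

*Proof.* The formula for $n_0$ gives $n_0/n\lesssim b^{-1/2}$. By regularity, the means of the two relevant coordinates are within $\mathcal O(b^{-1/2})\le y/2$ of their true values. Each coordinate is identically zero or is a Beta variable with parameter sum at least $b$. Apply Lemma D.4 and a union bound. ∎

A row of depth $k$ is *accurate* if its deviation is at most $d_k/(8B)$. It is *settled* if its count is at least

$$\nu_k=\big\lceil C_0\,\kappa_0(\log h)(H-k+1)\,d_k^{-2}\big\rceil.$$

A draw is *unusual* if some settled row is inaccurate.

For $b\ge1$, the inequality $n\ge Cb(\kappa_0+\log b)$ implies $n/\kappa(n)\ge b$. So for large $C_0$, every settled row has $n/\kappa(n)$ at least a large multiple of $d_k^{-2}\log h$. By Lemma C.1 and a union bound, we can fix $C_0$ so that

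$$\mathbb P(\text{the draw is unusual}\mid\text{past})\le h^{-2}\quad\text{in every live epoch}. \tag{12}$$

For an epoch starting at $x_i$, let $m\ge i$ be the first depth at which its policy stays. The *plan* of the epoch consists of the advance rows at depths $i,\ldots,m-1$ and the chosen stay row at depth $m$.

**Lemma C.2.** *If the draw is optimistic and $m>i$, then one of the last two rows of the plan is inaccurate.*

*Proof.* Since $|\tilde V|\le2B$, a row with deviation at most $d/(8B)$ satisfies $\min_j\tilde p^j\tilde V\ge p\tilde V-d/2$. If the policy stays at $x_m$ using such a row, then $\tilde V(x_m)\ge1+\gamma\tilde V(x_m)-d/2$. Equivalently,

$$\tilde V(x_m)\ge B(1-d/2). \tag{13}$$

If both of the last two rows were accurate, we would get

$$\tilde V(x_{m-1})\ge1+(\gamma+\varepsilon_{m-1})B\Big(1-\frac{d_m}2\Big)-\frac{d_m}2\ge B+B\varepsilon_{m-1}-\frac{(B+1)d_m}2>B.$$

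This contradicts optimism. ∎

### C.3 A Rarely Visited Last State Forces Regret

**Lemma C.3.** *Suppose that $\gamma^{-2H}\le K^{1-c}$ for a constant $c>0$. Suppose also that, with probability at least $0.9$, at the start of every live epoch some row of $x_H$ has count at most $C_1\kappa_0\log h$. Then $R_K\ge K\gamma^Hh^{-C}$ with probability at least $1/2$.*

*Proof.* **Step 1: The last state often looks free.** Consider a live epoch starting at $x_0$ in which such a row exists. Call its draw *tempting* if the first candidate of the less visited row of $x_H$ has $\tilde p(s_0)\ge1/2$.

If the count is zero, this is certain. Otherwise $\tilde p(s_0)\sim\mathrm{Beta}(n_0/\kappa,n/\kappa)$, which stochastically dominates $\mathrm{Beta}(1,n/\kappa)$. The draw is therefore tempting with probability at least $2^{-n/\kappa}\ge h^{-C_1}$.

With probability $1-o(1)$, at least $K/(4B)$ episodes start by time $K$. Combine this with the hypothesis, Fact 1, regularity and Lemma D.2. With probability at least $0.9-13\delta/12-o(1)>0.6$, at least $Kh^{-C_1}/(10B)$ valid epochs start at $x_0$ with a tempting draw.

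**Step 2: The effect reaches the initial state.** In such an epoch, $\tilde V(x_H)\le1+B/2-B\le0$. Define

$$v_k=B-B\gamma^{H-k}\Big(1-\sum_{j=k}^{H-1}\varepsilon_j\gamma^{j-H}\Big)\in[0,B].$$

We show by backward induction that $\tilde V(x_k)\le v_k$. This holds for $k=H$.

By (1), the advance row at depth $k$ has a candidate with $\tilde p(x_{k+1})-2\tilde p(s_0)\le\gamma+\varepsilon_k$. Since $0\le v_{k+1}\le B$,

$$\tilde V(x_k)\le1+\tilde p(x_{k+1})v_{k+1}-2B\tilde p(s_0)\le1+(\gamma+\varepsilon_k)v_{k+1}\le1+\gamma v_{k+1}+B\varepsilon_k=v_k.$$

By (10), it follows that $\tilde V(x_0)\le B(1-\tfrac34\gamma^H)$.

**Step 3: The learner pays the fee.** By (13), the learner advances at $x_0$ unless the stay row there has deviation above $\gamma^H/(8B)$. Once that row has count at least $h^3\gamma^{-2H}$, Lemma C.1 bounds the probability of such a deviation by $e^{-\Omega(h^2)}$ per live epoch. So with probability $1-o(1)$ it never occurs at those counts. The row is played at smaller counts at most $h^3\gamma^{-2H}+1=o(Kh^{-C_1})$ times.

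Hence the learner advances at $x_0$ at least $Kh^{-C_1}/(20B)$ times, each time with gap $B\varepsilon\gamma^{H-1}$.

Finally, $R_K$ equals the sum of all gaps plus the martingale $\sum_t(V^\star(s_{t+1})-pV^\star(s_t,a_t))$. Gaps are nonnegative, and the martingale has second moment at most $2B^3K$. Since $K\gamma^H\ge K^{(1+c)/2}$, Chebyshev's inequality shows that the martingale is negligible with probability $1-o(1)$. ∎

It remains to bound the number of visits to $x_H$. After any arrival at $x_k$ from $x_{k-1}$, the learner spends at most $B$ consecutive steps at $x_k$ in conditional expectation. We call these steps a *sojourn*.

### C.4 Proof of Theorem 2

Set

$$\lambda=\gamma^{1+\alpha},\qquad \beta=\frac{\alpha-1}4,\qquad H=\Big\lceil\frac h{\log(1/\lambda)}\Big\rceil.$$

Then $K\lambda^H\le1$ and $\gamma^H\ge\gamma K^{-1/(1+\alpha)}$. Since $1+\alpha>2(1+\beta)$,

$$\sum_{k\le H}\nu_k\lambda^{H-k}\lesssim\kappa_0\log h. \tag{14}$$

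Give an epoch that starts at $x_i$ the weight $\lambda^{H-i}$. Let $X\le K$ be the expected total weight of the valid epochs whose first action is advance. For $k\ge1$, let $a_k$ be the expected number of arrivals at $x_k$ during valid epochs.

**Step 1: Arrivals are controlled by $X$.** An epoch starting at $x_i$ can arrive at $x_k$ only if its first action is advance and $\xi>(k-i-1)\log(1/\gamma)$. By (11) and the upper bound on $\bar F$, it then arrives with conditional probability $\mathcal O(\lambda^{k-i})$. Hence

$$a_k\lambda^{H-k}\lesssim X. \tag{15}$$

By Lemma C.2, every epoch counted in $X$ either has an unusual draw or has an unsettled row in its plan. We bound the two contributions in turn.

**Step 2: Unusual draws.** At most $K$ live epochs start at $x_0$. A live epoch starting at $x_k$ with $k\ge1$ begins in a sojourn that was opened during a valid epoch. So there are at most $Ba_k$ such epochs in expectation. By (12) and (15), unusual draws contribute at most

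$$h^{-2}\Big(K\lambda^H+B\sum_{k=1}^Ha_k\lambda^{H-k}\Big)\le1+\frac{CH}{h^2}X\le1+\frac X2.$$

**Step 3: Unsettled rows.** Suppose that the first unsettled row of the plan has depth $j$. All earlier rows of the plan have positive counts, so playing each of them once cannot trigger the doubling rule. By (11) and the lower bound on $\bar F$, the epoch plays the unsettled row with conditional probability at least $\theta\lambda^{j-i}$. The weight of the epoch is thus at most $\theta^{-1}\lambda^{H-j}$ times that probability.

For a given row of depth $j$, at most $\nu_j$ epochs start with it unsettled and then play it. These epochs therefore contribute at most $2\theta^{-1}\sum_j\nu_j\lambda^{H-j}$.

**Step 4: Conclusion.** Steps 2 and 3, together with (14), give $X\lesssim\kappa_0\log h$. By (15), the sojourns at $x_H$ opened during valid epochs have expected total length at most $Ba_H\lesssim\kappa_0\log h$. This total length bounds both counts at $x_H$ at the start of every live epoch.

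Markov's inequality now verifies the second hypothesis of Lemma C.3. The first holds because $2/(1+\alpha)<1$. Since $K\gamma^H\ge\gamma K^{\alpha/(1+\alpha)}$, the theorem follows. ∎

### C.5 Proof of Theorem 3

Take $\beta=1$ and $H=\lceil h/\log h\rceil+1$. Every epoch is now a single step.

Define the *frontier* as the greatest depth with an unsettled row, or $-1$ if there is none. The frontier never increases. For $k<H$, let $a_k$ be the expected number of valid steps that advance at $x_k$ while the frontier is at most $k$. Let $N_k$ be the expected number of live steps at $x_k$ at which the frontier is at most $k$ and the advance row of $x_k$ is settled.

By Lemma C.2, a valid step of the kind counted by $N_k$ can advance only under an unusual draw. Thus (12) gives

$$a_k\le\nu_k+h^{-2}N_k.$$

For $k\ge1$, split the steps counted by $N_k$ according to the frontier.

- If the frontier equals $k$, the stay row is unsettled. These steps consist of at most $\nu_k$ stays, of advances counted by $a_k$, and of at most one invalid step.
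- If the frontier is below $k$, the step lies in a sojourn opened by an advance counted by $a_{k-1}$, or in the single sojourn during which the frontier fell below $k$.

Hence $N_k\le\nu_k+a_k+1+B(a_{k-1}+1)$. For large $K$ this implies

$$a_k\le2\nu_k+a_{k-1}/h.$$

Since $a_0\le K\le h^{H-1}$, we obtain

$$a_{H-1}\le1+2\sum_{j=0}^{H-2}\nu_{H-1-j}h^{-j}\lesssim\kappa_0\log h.$$

While the frontier equals $H$, some row of $x_H$ has count below $\nu_H$. When the frontier falls below $H$, the row that has just become settled has count exactly $\nu_H$. The expected number of later live steps at $x_H$ is at most $B(a_{H-1}+1)$.

Markov's inequality again verifies the second hypothesis of Lemma C.3. Since $\gamma^H=K^{-\mathcal O(1/\log\log K)}$, the first hypothesis also holds, and the theorem follows. ∎

## D Auxiliary Technical Lemmas

**Lemma D.1 (Freedman's Inequality [8], Linear Form).** *Let $X_t$ be martingale differences with $|X_t|\le b$, and fix $0<\lambda\le1/b$. With probability at least $1-\delta$, for all $T$,*

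$$\sum_{t\le T}X_t\le\lambda\sum_{t\le T}\mathbb E_{t-1}X_t^2+\frac{\log(1/\delta)}\lambda.$$

**Lemma D.2 (Multiplicative Bounds).** *Let $X_t\in[0,b]$ be adapted, with conditional means $\bar X_t$. Each of the following holds for all $T$ with probability at least $1-\delta$:*

$$\sum_{t\le T}X_t\le2\sum_{t\le T}\bar X_t+b\log\frac1\delta,\qquad \sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2b\log\frac1\delta.$$

Both lemmas follow from Ville's inequality [13] for exponential supermartingales. The first uses $e^x\le1+x+x^2$ on $[-1,1]$. The second uses $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

**Lemma D.3 (Bernstein and Gamma Tails [2, Theorem 2.10 and Section 2.4]).** *Let $X_i$ be independent and centered, with $\sum_i\mathbb E|X_i|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$. Then*

$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\sqrt{2vy}+by\Big)\le2e^{-y}.$$

*If $G\sim\mathrm{Gamma}(a)$, then each of the events $G>a+\sqrt{2ay}+y$ and $G<a-\sqrt{2ay}$ has probability at most $e^{-y}$.*

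**Lemma D.4 (Beta Tails [10]).** *If $X\sim\mathrm{Beta}(a,b)$, then $\mathbb P(|X-\mathbb EX|>y)\le2e^{-2(a+b+1)y^2}$.*
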